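# Erasing Label Information: The Feature Complexity of Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed features are widely believed to be more robust to adversarial examples. In this paper, we ask how far an input can be compressed before an attack can make its features independent of the label. We answer the question for mixtures of $k\ge3$ Gaussians whose means form a simplex containing its circumcenter. Let the Euclidean attack radius be $\theta$ below the radius at which the input itself becomes uninformative. We prove that a deterministic encoder needs $\Theta(\theta^{-(k-1)})$ symbols, and feature entropy $(k-1+o(1))\log(1/\theta)$, to retain any label information. A stochastic encoder needs only $k$ symbols. We also determine the worst case over all tasks with $k\ge3$ equally likely classes. If the attacked input carries $I^*$ nats about the label, the best deterministic encoder with $m$ symbols loses $\Theta(\min\{I^*,\sqrt{I^*}\,m^{-1/(k-1)}\})$. Stochastic encoders attain the rate $m^{-2/(k-1)}$, which is optimal even without an adversary. For two classes, deterministic encoders attain that rate too.

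## 1. Introduction

The information bottleneck (IB) seeks a feature $T$ that keeps the label information $I(Y;T)$ while reducing the complexity $I(X;T)$ (Tishby et al., 2000). Networks trained in this way have been reported to resist adversarial examples better than ordinary ones (Alemi et al., 2016). Their encoders are both compressed and stochastic, and it is not obvious which property matters.

The paper *Improving Adversarial Robustness: An Information-Theoretic Perspective* (Anonymous) studies this effect through $I(Y;T')$, the label information in the features $T'$ of an attacked input. It calls $|I(Y;T)-I(Y;T')|$ the oblivious vulnerability, and bounds it for Lipschitz stochastic encoders by a quantity that grows with the alphabet size and with $I(X;T)$. Its guiding example is a mixture of two Gaussians. It also observes that adversarial training lowers the entropy of deterministic features, and leaves a theoretical explanation open.

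We ask the converse question: **how complex must a feature be for $I(Y;T')$ to survive every attack?** Driving $I(Y;T')$ to zero is much stronger than fooling a classifier, because no decoder can then recover anything, even after retraining. For two Gaussians, one bit survives for as long as the input does. We show that a third Gaussian changes the answer.

We make three contributions. (1) For $k\ge3$ Gaussians, we locate a threshold for the alphabet size of a deterministic encoder. Below it all label information can be erased, and a constant factor above it half can be kept. The threshold and the necessary feature entropy both diverge as the attack radius approaches its critical value. (2) We determine, up to factors depending only on $k$, the worst-case information loss of deterministic encoders under attack. Its exponent is half the classical one. (3) We show that stochastic encoders recover the classical exponent on every task and in every norm. Randomization cannot increase the label information of an $m$-symbol encoder on benign data, but under attack it can reduce the required alphabet exponentially.

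## 2. Related Work

Quantization for mutual information is well studied in the absence of an adversary, where deterministic quantizers are optimal. With $k$ classes and $m$ symbols, the worst-case loss is $\Theta(m^{-2/(k-1)})$. The upper bound is due to Kartowsky & Tal (2017) and the lower bound to Tal (2017). Bhatt et al. (2021) show that a number of symbols polylogarithmic in $1/I(X;Y)$ keeps any fixed fraction of $I(X;Y)$. We show that both guarantees fail for deterministic encoders under attack, and that both extend to stochastic ones.

Wang et al. (2020) identify the optimal adversarial cross-entropy with the largest conditional entropy an attack can produce. Our Lemma 1 is a version of their minimax theorem. Bhagoji et al. (2021) and García Trillos & García Trillos (2025) characterize this value further, without restricting the representation. Zhu et al. (2020) study the worst case of $I(X';T')$, including one-bit features of two Gaussians.

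For two hypotheses, least favorable distributions reduce many robust testing and quantization problems to ordinary ones (Huber & Strassen, 1973; Veeravalli et al., 1994). Our binary statement is in this tradition. With more classes, randomized classifiers can have lower adversarial risk than deterministic ones (Dai et al., 2023; Gnecco Heredia et al., 2025). Those results fix the output alphabet to be the label set and use the 0–1 loss. We allow any alphabet and any decoder, including a randomized one, and measure how large the alphabet must be. To our knowledge, neither the erasure threshold nor the adversarial quantization rates were known.

Our upper bounds use familiar tools: companding (Bennett, 1948), rounding of probability vectors with a bound on each coordinate ratio (see, e.g., Luo et al., 2026), and divergence covering (Tang, 2022). Our lower bounds use the stability of an additive functional equation, an idea that goes back to Hyers (1941). We prove the versions that we need.

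## 3. A Necessary Condition for Surviving an Attack

Throughout, the label $Y$ is uniform on $\{1,\dots,k\}$, we write $D=k-1$, and logarithms are natural.

**Definition 1 (Task and attack).** *A task consists of a pair $(X,Y)$, with $X$ in a finite-dimensional normed space, and a radius $\epsilon\ge0$. An attack is any random variable $X'$ with $\|X'-X\|\le\epsilon$ almost surely.*

An encoder is a Borel kernel $p(t|x)$ into a countable set of symbols. It produces $T$ from $X$ and $T'$ from $X'$. It is deterministic if $T$ is a function of $X$. As in adversarial training, the attack may depend on the encoder and on the true label. The encoder's randomness is drawn after the attack.

**Definition 2 (Robust information).** *The robust information of an encoder and of the task are*

$$I_\epsilon(T)=\inf_{X'}I(Y;T'),\qquad I^*=\inf_{X'}I(Y;X').$$

*An attack erases the encoder if it makes $T'$ independent of $Y$.*

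By data processing, $I_\epsilon(T)\le I^*$. The difference is the part of the damage that is due to the encoder.

Consider first two Gaussians $\mathcal N(\pm r,1)$. For $\epsilon\ge r$, an attack can make them coincide. For every $\epsilon<r$, the sign of $X'$ is correct with probability above $1/2$, so one bit is enough.

Now let $k\ge3$, and let $u_1,\dots,u_k\in\mathbb R^D$ be unit vectors whose convex hull contains the origin in its interior. Fix $r>0$ and consider the Euclidean task

$$X\mid Y=y\ \sim\ \mathcal N(ru_y,\mathrm{Id}),\qquad \epsilon=r-\theta. \tag{1}$$

The means may form a regular simplex or, for $k=3$, any acute triangle. At $\theta=0$, the attack $X'=X-ru_Y$ gives $I^*=0$.

**Theorem 1.** *There are $c,C,\theta_0>0$, depending only on the mixture, such that the following hold for the task (1) when $0<\theta\le\theta_0$.*

*(i) We have $c\theta^2\le I^*\le\theta^2/2$. Some stochastic encoder with $k$ symbols has $I_\epsilon(T)\ge c\theta^2/\log(1/\theta)$.*

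*(ii) Every deterministic encoder with at most $c\theta^{-(k-1)}$ symbols is erased by some attack. Some deterministic encoder with at most $C\theta^{-(k-1)}$ symbols has $I_\epsilon(T)\ge I^*/2$.*

*(iii) As $\theta\to0$,*

$$\inf\{I(X;T):\ T\text{ deterministic},\ I_\epsilon(T)>0\}=(k-1+o(1))\log(1/\theta).$$

The idea of the lower bound is as follows. After moving class $y$ almost to the center, the attacker can still move it a little in directions orthogonal to $u_y$, at second-order cost. A decoder that beats chance must therefore give class $y$ a score that depends almost only on $\langle x,u_y\rangle$. The $k$ scores have a constant sum. For $k=2$ this leaves one score free, and it can be a step function. For $k\ge3$ it forces the score vector to be locally affine, with full rank, up to an error of order $\theta$. Such a map takes at least of order $\theta^{-(k-1)}$ values. Complete proofs of all results are in the supplementary material.

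Part (iii) bears on the open question of Anonymous. On benign data, a bounded number of symbols brings the cross-entropy within any fixed tolerance of its optimum. Under attack, a deterministic encoder that merely beats the constant predictor must have entropy tending to infinity. So there is no distribution-free principle that more robust features have lower entropy. The stochastic encoder in (i), in contrast, has $I(X;T)\le\log k$ and $I(X';T')\le\log k$.

The condition on the means cannot be dropped. If three means form a right or obtuse triangle, then $I^*=0$ once $\epsilon$ reaches half the longest side. For every smaller radius, the one-bit encoder that bisects this side survives.

## 4. Preserving Robust Information via Quantization

We now turn to arbitrary tasks with $I^*>0$. The constants in this section depend only on $k$, and not on the distribution, dimension, norm or radius.

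### 4.1. Information Loss of Deterministic Encoders

**Theorem 2.** *For every task and every $m\ge1$, some deterministic encoder with at most $m$ symbols satisfies*

$$I^*-I_\epsilon(T)\le C_k\min\{I^*,\ \sqrt{I^*}\,m^{-1/(k-1)}\}. \tag{2}$$

*Conversely, let $k\ge3$. For every $I\in(0,c_k]$ there is a Euclidean task in $\mathbb R^{k-1}$ with $I^*=I$ on which, for every $m$, every deterministic encoder with at most $m$ symbols satisfies*

$$I^*-I_\epsilon(T)\ge c_k\min\{I^*,\ \sqrt{I^*}\,m^{-1/(k-1)}\}. \tag{3}$$

On benign data, errors in rounding the posterior cancel to first order, so the loss is quadratic in the cell width. With three or more classes, an attacker can make the loss linear in the cell width. This already happens on one fixed task, so the effect does not require $I^*\to0$.

### 4.2. Information Loss of Stochastic Encoders

**Theorem 3.** *For every task and every $m\ge1$, some stochastic encoder with at most $m$ symbols satisfies*

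$$I^*-I_\epsilon(T)\le C_k\,I^*\left(\frac{\log(e+1/I^*)}{m}\right)^{2/(k-1)}. \tag{4}$$

*If $k=2$, the encoder can be taken to be deterministic.*

The encoder mixes symbols so that the first-order error cancels at each input and for each label. The attacker then has no badly rounded input to move to.

Since $I^*\le\log k$, the bound (4) is $O(m^{-2/(k-1)})$. This order is optimal already at $\epsilon=0$ (Tal, 2017). Table 1 collects the results. To reach a small additive loss in the worst case, a deterministic encoder needs asymptotically twice as many bits as a stochastic one.

*Table 1. Worst case over tasks with $k$ fixed. The last column is for $I^*\to0$.*

| Encoder | Loss with $m$ symbols | Symbols needed to keep $I^*/2$ |
|---|---|---|
| Stochastic | $\Theta(m^{-2/(k-1)})$ | $O(\log(1/I^*))$ |
| Deterministic, $k=2$ | $\Theta(m^{-2})$ | $O(\log(1/I^*))$ |
| Deterministic, $k\ge3$ | $\Theta(m^{-1/(k-1)})$ | $\Theta((1/I^*)^{(k-1)/2})$ |

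## 5. Transferability Analysis

Anonymous studies attacks that transfer between two low-risk decoders sharing a smooth encoder. Erasure gives a form of transferability that needs neither low risk nor smoothness.

**Corollary 1.** *For the mixture in (1), there are $c,C>0$ such that the following hold for all large $m$. If $\epsilon\ge r-cm^{-1/(k-1)}$, every deterministic $m$-symbol encoder admits one attack under which every decoder has accuracy exactly $1/k$. If $\epsilon\le r-Cm^{-1/(k-1)}$, some deterministic $m$-symbol encoder admits no such attack.*

Every decoder has accuracy $1/k$ exactly when $T'$ is independent of $Y$. The corollary therefore follows from Theorem 1(ii) and monotonicity in $\epsilon$. The attack also defeats decoders trained on its own outputs, and the oblivious vulnerability equals all of $I(Y;T)$. Yet for each $\epsilon<r$, some stochastic encoder with $k$ symbols admits no such attack.

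## 6. Conclusion

We determined how many symbols are needed to preserve label information under attack. With three or more classes, deterministic compression is itself a source of vulnerability, and stochastic encoding restores the benign rate. This gives a reason for stochastic encoders in IB that holds against unbounded computation and arbitrary decoders.

Our results concern population quantities with a fixed number of equally likely classes, and do not describe training dynamics. The upper bounds hold in every norm. The lower bounds are proved for Euclidean attacks that know the label.

## References

Alemi, A. A., Fischer, I., Dillon, J. V., and Murphy, K. Deep variational information bottleneck. arXiv:1612.00410, 2016.

Anonymous. Improving adversarial robustness: An information-theoretic perspective. Manuscript submitted to ICML.

Bennett, W. R. Spectra of quantized signals. *Bell System Technical Journal*, 1948.

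Bertsekas, D. P. and Shreve, S. E. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

Bhagoji, A. N., Cullina, D., Sehwag, V., and Mittal, P. Lower bounds on cross-entropy loss in the presence of test-time adversaries. In *ICML*, 2021.

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.

Dai, S., Ding, W., Bhagoji, A. N., Cullina, D., Zhao, B. Y., Zheng, H., and Mittal, P. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722, 2023.

Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.

García Trillos, C. A. and García Trillos, N. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

Gnecco Heredia, L., Sammut, M., Pydi, M. S., Pinot, R., Negrevergne, B., and Chevaleyre, Y. Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory. In *AISTATS*, 2025.

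Huber, P. J. and Strassen, V. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973.

Hyers, D. H. On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA*, 1941.

Kartowsky, A. and Tal, I. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.

Luo, H., Gabrys, R., and Farnoud, F. Quantization and codebook stability of Euclidean and KL lattice quantizers. arXiv:2611.33811, 2026.

Tal, I. On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Trans. Inf. Theory*, 2017.

Tang, J. *Divergence Covering*. PhD thesis, MIT, 2022.

Tishby, N., Pereira, F. C., and Bialek, W. The information bottleneck method. arXiv:physics/0004057, 2000.

Veeravalli, V. V., Başar, T., and Poor, H. V. Minimax robust decentralized detection. *IEEE Trans. Inf. Theory*, 1994.

Wang, Y., Aeron, S., Rakin, A. S., Koike-Akino, T., and Moulin, P. Robust machine learning via privacy/rate-distortion theory. arXiv:2007.11693, 2020.

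Zhu, S., Zhang, X., and Evans, D. Learning adversarially robust representations via worst-case mutual information maximization. In *ICML*, 2020.

---

# Supplementary Material

## A. Scores

A *score* is a Borel map $f=(f_1,\dots,f_k)$ whose entries are bounded below by a positive constant and satisfy $\sum_yf_y\le k$. For a score on the input space, define

$$\Gamma(f)=\inf_{X'}\mathbb E\log f_Y(X')=\mathbb E\inf_{\|x-X\|\le\epsilon}\log f_Y(x).$$

The equality holds because the inner infimum is universally measurable and has universally measurable near-minimizers (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). Rescaling $f$ pointwise so that $\sum_yf_y=k$ can only increase $\Gamma$. After this rescaling, $\log k-\Gamma(f)$ is the adversarial cross-entropy of the predictor $f/k$.

**Lemma 1.** *We have $I^*=\sup_f\Gamma(f)$. For a deterministic encoder, $I_\epsilon(T)$ is the supremum of $\Gamma(f)$ over scores that are functions of $T$.*

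*Proof.* For any observation $V$,

$$I(Y;V)=\sup_f\mathbb E\log f_Y(V). \tag{5}$$

For $V=X'$, continuous scores suffice by approximation. The payoff in (5) is concave in $f$ and affine in the law of $(V,Y)$. By the minimax theorem of Fan (1953), the infimum and supremum of such a payoff can be exchanged if one of the two convex strategy sets is compact and the payoff is continuous on it.

For the first claim, the attainable laws of $(X',Y)$ form a convex, tight and weakly closed set. The payoff of a continuous score is weakly continuous on this set.

For the second claim, fix $a\in(0,1)$. The scores of $T$ with entries at least $a$ form a compact set in the product topology, and the payoff is continuous on it by dominated convergence. Replacing $f$ by $(1-a)f+a$ in (5) shows that the supremum over this set is at least $(1-a)I(Y;T')$. Exchange the infimum and supremum, and let $a\to0$. ∎

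If $T$ is deterministic with finitely many symbols, the infimum defining $I_\epsilon(T)$ is attained. To see this, group the pairs $(x,y)$ by their label and by the set of symbols reachable from $x$. An attack distributes the mass of each group arbitrarily over its set, so the attainable laws of $(T',Y)$ form a polytope. In particular, $I_\epsilon(T)=0$ implies that some attack erases $T$.

## B. Rigidity of Scores

In Sections B and C, $k\ge3$ and the $u_y$ are as in (1). We write $|\cdot|$ for the Euclidean norm, $B_R$ for the ball of radius $R$ about the origin, and $\Delta_vh(z)=h(z+v)-h(z)$.

Choose $\alpha_y>0$ with $\sum_y\alpha_yu_y=0$ and $\max_y\alpha_y=1$. For $z\in\mathbb R^D$, put $z_y=\alpha_y\langle z,u_y\rangle$. The map $z\mapsto(z_1,\dots,z_k)$ is an isomorphism onto the vectors with zero sum, and any $k-1$ of the $z_y$ are linear coordinates on $\mathbb R^D$.

For a bounded Borel map $g:\mathbb R^D\to\mathbb R^D$, write $g_y(z)=(g(z))_y$ and define

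$$G_y(z)=\inf\{g_y(x):|x-z-\epsilon u_y|\le\epsilon\},\qquad d=\sum_y(g_y-G_y)=-\sum_yG_y.$$

The ball in this definition contains $z$, so $0\le g_y-G_y\le d$. Both lower bounds follow from the next proposition, which says that a small defect $d$ forces small level sets.

**Proposition 1.** *There is $A\ge1$, depending only on the $u_y$, with the following property. For all $\epsilon_0,\kappa,\eta>0$ and $R\ge1$ there is $C$ such that, if $\epsilon\ge\epsilon_0$, $\delta>0$ and*

$$\int_{B_{AR}}|g|\le1,\qquad \inf_{b\in\mathbb R^D}\int_{B_R}|g-b|\ge\kappa,\qquad \int_{B_{AR}}d\le\delta,$$

*then some measurable $S\subset B_R$ satisfies $\operatorname{vol}(B_R\setminus S)\le\eta$ and $\operatorname{vol}(S\cap g^{-1}(t))\le C\delta^D$ for every $t$.*

We first prove a stability lemma for the equation $\sum_yh_y(z_y)=0$. The lemma is false for $k=2$.

**Lemma 2.** *There are $A_0\ge1$ and $C$, depending only on the $u_y$, such that for every bounded Borel $g$ and every ball $B(z^0,s)$ there are $\lambda\in\mathbb R$ and $b\in\mathbb R^D$ with*

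$$\int_{B(z^0,s)}|g(z)-\lambda z-b|\,dz\le C\sum_y\ \operatorname*{avg}_{v\perp u_y,\ |v|\le2A_0s}\ \int_{B(z^0,A_0s)}|\Delta_vg_y|. \tag{6}$$

*Proof.* By translation and scaling, take $z^0=0$ and $s=1$. Let $\omega$ denote the sum on the right of (6). Choose $A_0\ge1$ so that $B_{A_0}$ contains every $z$ for which at least $k-1$ of the $z_y$ lie in $[-1,1]$.

Let $h_y(t)$ be the average of $g_y$ over the disc of radius $A_0$ in the hyperplane $\{z_y=t\}$, centered on the line $\mathbb Ru_y$. For $z\in B_{A_0}$,

$$|g_y(z)-h_y(z_y)|\le2^{D-1}\operatorname*{avg}_{v\perp u_y,\ |v|\le2A_0}|\Delta_vg_y(z)|.$$

Integrating, and using $\sum_yg_y=0$, we get

$$\sum_y\int_{B_{A_0}}|g_y(z)-h_y(z_y)|\,dz\le C\omega,\qquad \int_{B_{A_0}}\Big|\sum_yh_y(z_y)\Big|\,dz\le C\omega. \tag{7}$$

Let $\sigma$ be supported on $[-1,1]$, with $|\sigma|\le1$ and $\int\sigma(t)\,dt=\int t\sigma(t)\,dt=0$. Its primitive $\Sigma(t)=\int_{-1}^t\sigma$ is supported on $[-1,1]$ and has integral zero. Fix a smooth probability density $\beta$ supported on $[-1,1]$. In the coordinates $(z_y)_{y\ne3}$, set

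$$\rho=(\partial_1-\partial_2)\Big[\Sigma(z_1)\beta(z_2)\prod_{y\ge4}\beta(z_y)\Big]=\big[\sigma(z_1)\beta(z_2)-\Sigma(z_1)\beta'(z_2)\big]\prod_{y\ge4}\beta(z_y).$$

Integrate $\rho$ against each $h_y(z_y)$ in these coordinates.

- For $y=1$, the result is $\int\sigma h_1$.
- For $y=2$ and $y\ge4$, it is zero, by integrating over $z_1$ first.
- For $y=3$, it is zero, because $z_3$ is constant in the direction $\partial_1-\partial_2$.

The function $\rho$ is uniformly bounded and supported in $B_{A_0}$, so (7) gives $|\int\sigma h_1|\le C\omega$. By $L^1$–$L^\infty$ duality, $h_1$ is within $C\omega$ of an affine function in $L^1[-1,1]$. The same argument applies to every $h_y$. With (7), this gives numbers $\lambda_y,b_y$ such that

$$\int_{B_1}|g_y(z)-\lambda_yz_y-b_y|\,dz\le C\omega.$$

Summing over $y$ gives $\int_{B_1}|\sum_y(\lambda_yz_y+b_y)|\,dz\le C\omega$. The left side is a seminorm of $(\lambda_y,b_y)_y\in\mathbb R^{2k}$. Its kernel consists of the vectors with all $\lambda_y$ equal and $\sum_yb_y=0$. Our vector is therefore within $C\omega$ of this kernel, which proves (6). ∎

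*Proof of Proposition 1.* Put $A=3A_0+3$. We may assume that $\epsilon_0\le1$. We may also assume that $\delta$ is small in terms of the other parameters, since otherwise $S=B_R$ works with a large $C$.

**Step 1: tangential increments.** We claim that

$$\int_{B_{AR-3}}|\Delta_vg_y|\le C(\delta+|v|^2)\qquad\text{for }v\perp u_y,\ |v|\le\epsilon_0/2. \tag{8}$$

Let $w_0=(|v|^2/\epsilon_0)u_y$ and $w_\pm=w_0\pm v$. Each $w\in\{w_0,w_+,w_-\}$ satisfies $|w|\le1$ and $|w-\epsilon u_y|\le\epsilon$. Hence $g_y(z+w)\ge G_y(z)\ge g_y(z)-d(z)$, which implies

$$|\Delta_wg_y|\le\Delta_wg_y+2d.$$

Take a smooth cutoff $0\le\chi\le1$ that equals 1 on $B_{AR-2}$ and is supported in $B_{AR-1}$. Then

$$\sum_w\int\chi|\Delta_wg_y|\le6\delta+\int g_y(z)\sum_w\big(\chi(z-w)-\chi(z)\big)\,dz\le6\delta+C|v|^2.$$

The last step uses Taylor's formula, the bound $|\sum_ww|=3|v|^2/\epsilon_0$, and $\int_{B_{AR}}|g|\le1$. Since $\Delta_vg_y(z+w_0)=\Delta_{w_+}g_y(z)-\Delta_{w_0}g_y(z)$, the claim follows.

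**Step 2: a coarse global approximation.** Let $v\perp u_y$ with $|v|\le2A_0R$. Split $v$ into $\lceil\delta^{-1/2}\rceil$ equal steps and apply (8) to each, noting that $B_{3A_0R}\subset B_{AR-3}$. This gives $\int_{B_{A_0R}}|\Delta_vg_y|\le C\sqrt\delta$. By Lemma 2, there are $\lambda_0$ and $b^0$ with

$$\int_{B_R}|g(z)-\lambda_0z-b^0|\,dz\le C\sqrt\delta.$$

The hypothesis involving $\kappa$ forces $|\lambda_0|\ge c>0$. Replace $g$ by $(g-b^0)/\lambda_0$. This preserves the family of level sets, and it preserves (8) up to the constant. We now have

$$\int_{B_R}|g(z)-z|\,dz\le C\sqrt\delta. \tag{9}$$

**Step 3: a fine local approximation.** Let $s=K\sqrt\delta$, where $K\ge1$ is chosen below. The constants in this step do not depend on $K$. Let $U_i$ be the balls of radius $s$ centered at a maximal $s$-separated subset of $B_{R-s}$. They cover $B_{R-s}$ and lie in $B_R$, and their $A_0$-fold dilates have bounded overlap. Lemma 2 and (8) give scalars $\lambda_i$ and vectors $b^i$ such that

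$$\sum_i\int_{U_i}|g(z)-\lambda_iz-b^i|\,dz\le CK^2\delta. \tag{10}$$

Call $U_i$ bad if $\lambda_i<1/2$. By symmetry about its center, a bad ball satisfies

$$\int_{U_i}|(\lambda_i-1)z+b^i|\,dz\ge\frac s4\operatorname{vol}(U_i).$$

By (9) and (10), the bad balls have total volume at most $C(1/K+K\sqrt\delta)$.

Form $S$ by removing from $B_{R-s}$ the bad balls, the points with $|g(z)-z|>s$, and the points of any $U_i$ with $|g(z)-\lambda_iz-b^i|>K^3\delta$. Markov's inequality, applied to (9) and (10), gives

$$\operatorname{vol}(B_R\setminus S)\le C(1/K+K\sqrt\delta).$$

This is at most $\eta$ if we first take $K$ large and then $\delta$ small.

Fix $t$. The set $S\cap g^{-1}(t)$ lies within distance $s$ of $t$, so it meets a bounded number of the $U_i$. In each of them we have $\lambda_i\ge1/2$ and $|t-\lambda_iz-b^i|\le K^3\delta$, which confines $z$ to a ball of radius $2K^3\delta$. The volume of the set is therefore at most $C(K^3\delta)^D$. ∎

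## C. Proof of Theorem 1

### C.1. Part (i)

The attack $X'=X-\epsilon u_Y$ produces the classes $\mathcal N(\theta u_y,\mathrm{Id})$. Each has divergence $\theta^2/2$ from $\mathcal N(0,\mathrm{Id})$, so $I^*\le\theta^2/2$.

Under any attack, the coordinate of $X'$ indexed by the true label satisfies

$$X'_Y\ge V:=\alpha_Y(\theta+Z),$$

where $Z=\langle X,u_Y\rangle-r$ is standard normal and independent of $Y$. Let $L=\theta+\sqrt{2\log(1/\theta)}$. We have $\mathbb E(Z-a)^+\le e^{-a^2/2}/\sqrt{2\pi}$ for $a\ge0$, and $(V-L)^+\le\alpha_Y(\theta+Z-L)^+$. Therefore

$$\mathbb E\min(V,L)\ge\frac\theta2\,\mathbb E\alpha_Y\ge\frac\theta{2k}. \tag{11}$$

Define an encoder with symbols $t\in\{1,\dots,k\}$ by

$$p(t|x)=\frac{(L-x_t)^+}{\sum_j(L-x_j)^+}.$$

The denominator is at least $kL$. By (11), every attack gives

$$P(T'=Y)\le\frac{\mathbb E(L-V)^+}{kL}\le\frac1k-\frac{\theta}{2k^2L}.$$

Under independence this probability would be $1/k$. Pinsker's inequality gives $I_\epsilon(T)\ge c\theta^2/L^2$.

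To bound $I^*$ from below, let $\xi$ clip its argument to $[-DL,L]$. Then $\sum_y\xi(x_y)\le0$. Indeed, if some $x_y<-DL$, the sum is at most $-DL+DL$, and otherwise $\xi(x_y)\le x_y$ for all $y$. For small $\theta$, the map $f_y(x)=1+\lambda\xi(x_y)$ with $\lambda=\theta/(8k)$ is thus a score with entries at least $1/2$. Using $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, together with (11) and $\mathbb EV^2\le2$, we get

$$I^*\ge\Gamma(f)\ge\frac{\lambda\theta}{2k}-2\lambda^2=\frac{\theta^2}{32k^2}.$$

### C.2. Parts (ii) and (iii)

The second claim of (ii) follows from (i) and the bound (2), which is proved independently in Section D.1. It also gives the upper bound in (iii).

For the lower bounds, fix $\eta\in(0,1/4]$, and let $T$ be deterministic with $I_\epsilon(T)>0$. By Lemma 1, some score $f$ that is a function of $T$ has $\sum_yf_y=k$ and $\Gamma(f)>0$. Define $g$ by $g_y=f_y-1$. Let $\phi_y$ be the density of $\mathcal N(\theta u_y,\mathrm{Id})$, which is the law of $X-\epsilon u_y$ given $Y=y$. Since $\log f_y\le g_y$,

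$$\sum_y\int\phi_yG_y>0. \tag{12}$$

Let $R\ge\max(1,4r)$ be a large constant, depending only on the mixture and on $\eta$, with $P(X\notin B_R)\le\eta$. Subtracting a constant vector from $g$ changes neither $d$ nor (12). We may therefore assume that

$$N:=\int_{B_R}|g|=\inf_b\int_{B_R}|g-b|.$$

**Step 1: the defect is small.** No two of the $u_y$ are antipodal, so

$$\gamma=\frac r2\Big(2-\max_{i,j}|u_i-u_j|\Big)>0.$$

Assume that $\theta\le\min(r/2,\gamma/4)$. Define

$$w_+(z)=e^{-|z|^2/2+\gamma|z|/2},\qquad w_-(z)=e^{-|z|^2/2-\gamma|z|/4},$$

and let $\psi=\min_y\phi_y$. Then $\psi\ge cw_-$ and $0\le\phi_y-\psi\le C\theta w_+$. Put

$$M=\max_y(G_y)^+,\qquad J=\int w_-d,\qquad H=\int w_+M.$$

These integrals are finite because $g$ is bounded. The left side of (12) equals $\sum_y\int(\phi_y-\psi)G_y-\int\psi d$. Hence

$$J<C\theta H. \tag{13}$$

**Step 2: the tails are controlled by the center.** For $|z|>R$ and $i\ne j$, let

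$$\tau_{ij}(z)=z+\epsilon(u_i-u_j)-2\epsilon z/|z|.$$

The point $x=z+\epsilon u_i-\epsilon z/|z|$ lies in the ball defining $G_i(z)$ and in each of the balls defining $G_j(\tau_{ij}(z))$. Also, $-G_j=d+\sum_{l\ne j}G_l\le d+kM$. Thus

$$G_i(z)\le g_i(x)=-\sum_{j\ne i}g_j(x)\le\sum_{j\ne i}(d+kM)(\tau_{ij}(z)).$$

On $\{|z|>R\}$, the map $\tau_{ij}$ is injective and has Jacobian $(1-2\epsilon/|z|)^{D-1}\ge2^{1-D}$. It satisfies $|\tau_{ij}(z)|\le|z|-\gamma$, so

$$w_+(z)\le e^{\gamma^2/2-\gamma R/4}\,w_-(\tau_{ij}(z)).$$

Changing variables, and using $w_-\le w_+$, we get

$$\int_{|z|>R}w_+M\le Ce^{-\gamma R/4}(J+H),$$

where $C$ does not depend on $R$. Take $R$ large enough that the right side is at most $(J+H)/2$. On $B_R$ we use $M\le|g|$, and conclude that $H\le J+CN$.

Together with (13), this gives, for small $\theta$,

$$H\le CN,\qquad J<C\theta N.$$

In particular, $N>0$.

**Step 3: rigidity.** We have $g_y\le M+d$ for all $y$, and $\sum_yg_y=0$. Hence $|g|\le C(M+d)$. The weights $w_\pm$ are bounded below on $B_{AR}$, so there is $C_1$, independent of $\theta$ and $T$, with

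$$\int_{B_{AR}}|g|\le C_1N,\qquad \int_{B_{AR}}d\le C_1\theta N.$$

Apply Proposition 1 to $g/(C_1N)$, with $\epsilon_0=r/2$, $\kappa=1/C_1$ and $\delta=\theta$. Each cell of $T$ lies in a level set of $g$, and the density of $X$ is at most 1. We obtain a set $S$ such that

$$P(X\in S)\ge1-2\eta,\qquad P(T=t,\ X\in S)\le C_\eta\theta^D\quad\text{for all }t.$$

Taking $\eta=1/4$ shows that $T$ has more than $c\theta^{-D}$ symbols. Any deterministic encoder with at most $c\theta^{-D}$ symbols therefore has $I_\epsilon(T)=0$, and by Section A it is erased by some attack. This proves (ii).

For general $\eta$ and small $\theta$, $I(X;T)$ is the entropy of $T$. Conditioning on whether $X\in S$ gives

$$I(X;T)\ge(1-2\eta)\log\frac{1-2\eta}{C_\eta\theta^D}.$$

Divide by $\log(1/\theta)$, let $\theta\to0$, and then let $\eta\to0$. This proves (iii). ∎

## D. Proof of Theorem 2

### D.1. The Upper Bound

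The constant encoder loses exactly $I^*$, so it suffices to achieve a loss of $C\sigma m^{-1/D}$, where $\sigma=\sqrt{I^*}\le\sqrt{\log k}$. Let $n=\lfloor(m/k)^{1/D}/3\rfloor$. If $n<\max(8k,1/\sigma)$, then $I^*\le C\sigma m^{-1/D}$ and the constant encoder suffices. Assume from now on that $n\ge\max(8k,1/\sigma)$.

By Lemma 1, there is a score with $\sum_yf_y=k$ and $\Gamma(f)\ge(1-1/n)I^*$. Let $F=\inf_{\|x-X\|\le\epsilon}f_Y(x)$, so that $\mathbb E\log F=\Gamma(f)\ge0$. The map $(1+f)/2$ is also a score, so $\mathbb E\log\frac{1+F}2\le I^*$. Moreover,

$$\log\frac{1+F}{2\sqrt F}=-\frac12\log\Big(1-\Big(\frac{F-1}{F+1}\Big)^2\Big)\ge\frac{(F-1)^2}{2(k+1)^2}.$$

Taking expectations gives

$$\mathbb E(F-1)^2\le2(k+1)^2\sigma^2. \tag{14}$$

Consider the following grid of at most $3n$ points:

$$\{kj/n:0\le j\le n\}\ \cup\ \{1+\sigma\tan(\pi j/(2n)):|j|<n\}.$$

For $a\in[0,k]$, let $[a]$ be the largest grid point not exceeding $a$, and let $e(a)=a-[a]\le k/n$. The function $t\mapsto\arctan((t-1)/\sigma)$ increases by at most $\pi/(2n)$ between $[a]$ and $a$. By the mean value theorem and $1/n\le\sigma$,

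$$e(a)\le\frac\pi{2n}\Big(\sigma+\frac{(|a-1|+k/n)^2}\sigma\Big)\le\frac Cn\Big(\sigma+\frac{(a-1)^2}\sigma\Big).$$

So (14) gives $\mathbb Ee(F)\le C\sigma/n$.

Let $\tau=2k/n$ and $\rho(a)=(1-\tau)[a]+\tau$. This function is nondecreasing, and $\rho(a)\ge a-e(a)+\tau(1-a)$. For $a\le1/2$ it follows that $\rho(a)\ge a$. For $a>1/2$ we have $\rho(a)\ge1/4$. In both cases,

$$\log a-\log\rho(a)\le4\big(e(a)+\tau|a-1|\big).$$

Define $T(x)=([f_1(x)],\dots,[f_k(x)])$. The vector $(\rho(f_y))_y$ is a score and is a function of $T$. By monotonicity of $\rho$ and (14),

$$I_\epsilon(T)\ge\mathbb E\log\rho(F)\ge\Gamma(f)-C\sigma/n\ge I^*-C'\sigma/n.$$

It remains to count the symbols. Identify each symbol with its vector of grid indices in $\{1,\dots,3n\}^k$. Because $\sum_yf_y$ is constant, no symbol exceeds another in every coordinate. Each line in the direction $(1,\dots,1)$ therefore contains at most one symbol. At most $k(3n)^D\le m$ such lines meet $\{1,\dots,3n\}^k$. This proves (2).

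### D.2. The Lower Bound

Let the $u_y$ form a regular simplex, so that $z_y=\langle z,u_y\rangle$. Let $A$ be as in Proposition 1, and let $0<\theta\le1/(2A+4)$. Draw $W$ uniformly from $B_A$ and set

$$P(Y=y\mid W)=\frac{1+\theta W_y}k,\qquad X=W+u_Y,\qquad\epsilon=1.$$

The label is uniform because $\mathbb EW=0$.

The attack $X'=W$ gives $I^*\le I(Y;W)$. Conversely, define the score $f^*_y(x)=1+\theta x_y$ on $B_{A+2}$, and $f^*_y=1$ elsewhere. Every attack satisfies $X'\in B_{A+2}$ and $X'_Y\ge W_Y$, so $\Gamma(f^*)=I(Y;W)$. Thus $I^*=I(Y;W)$. This quantity is continuous in $\theta$ and is of order $\theta^2$, so it takes every value in some interval $(0,c_k]$.

Let $f$ be a score with at most $m$ values and $\sum_yf_y=k$. Write $f_y=1+\theta g_y$. With all functions evaluated at $W$,

$$I^*-\Gamma(f)=\mathbb E\sum_y\frac{f_y^*}k\log\frac{f^*_y}{f_y}+\mathbb E\sum_y\frac{f^*_y}k\log\frac{1+\theta g_y}{1+\theta G_y}.$$

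Apply Pinsker's inequality to the first term. In the second, use $f^*_y\ge1/2$ and $\log(a/b)\ge(a-b)/k$ for $0<b\le a\le k$. This gives

$$I^*-\Gamma(f)\ge c\theta^2\Big(\int_{B_A}|g(z)-z|\,dz\Big)^2+c\theta\int_{B_A}d. \tag{15}$$

Let $\kappa_0=\int_{B_1}|z|\,dz=\inf_b\int_{B_1}|z-b|\,dz$. If $\int_{B_A}|g(z)-z|\,dz\ge\kappa_0/2$, then (15) is at least $c\theta^2$.

Otherwise, $\int_{B_A}|g|\le C$ and $\inf_b\int_{B_1}|g-b|\ge\kappa_0/2$. Apply Proposition 1 to $g/C$, with $R=1$ and $\eta=\operatorname{vol}(B_1)/2$. Since $g$ has at most $m$ level sets, every $\delta>\int_{B_A}d$ satisfies $\operatorname{vol}(B_1)/2\le C'm\delta^D$. Hence (15) is at least $c\theta m^{-1/D}$.

In both cases, $I^*-\Gamma(f)\ge c\min\{\theta^2,\theta m^{-1/D}\}$. Lemma 1 now gives (3). ∎

## E. Proof of Theorem 3

Let $\bar p$ be the uniform distribution on $\{1,\dots,k\}$, let $\Lambda=\log(e+1/I^*)$, and let $0<\eta<1$.

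**Step 1: a cover of the simplex.** We construct a set $Q$ of at most $C\Lambda\eta^{-D/2}$ positive probability vectors such that every probability vector $p$ satisfies

$$\min_{q\in Q}\mathrm{KL}(p\|q)\le\eta\big(\mathrm{KL}(p\|\bar p)+I^*\big). \tag{16}$$

Consider the radii $s=2^j\sqrt{I^*}$ for $j=0,1,\dots$, up to the first that is at least $\sqrt2$. There are $O(\Lambda)$ of them. For each radius, put $h=s\sqrt{\eta/(48k)}$. The set $\{\sqrt p:|\sqrt p-\sqrt{\bar p}|\le s\}$ lies in a cap of the $D$-dimensional unit sphere, so it contains an $h$-net of size at most $C\eta^{-D/2}$. For each net point $a$, put $b_y=a_y+h$ and include $q_y=b_y^2/|b|^2$ in $Q$.

If $|\sqrt p-a|\le h$, then $0\le b_y-\sqrt{p_y}\le2h$. Applying $\log t\le t-1$ to $\sqrt{p_y}/b_y$ and to $|b|^2$ gives

$$\mathrm{KL}(p\|q)\le\sum_y\Big[2p_y\Big(\frac{\sqrt{p_y}}{b_y}-1\Big)+b_y^2-p_y\Big]=\sum_y(b_y-\sqrt{p_y})^2\,\frac{b_y+2\sqrt{p_y}}{b_y}\le12kh^2=\frac{\eta s^2}4.$$

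The smallest radius available for $p$ satisfies $s^2\le\max\{I^*,4|\sqrt p-\sqrt{\bar p}|^2\}$. Since $|\sqrt p-\sqrt{\bar p}|^2\le\mathrm{KL}(p\|\bar p)$, this proves (16).

**Step 2: the encoder.** Choose a score with $\Gamma(f)\ge(1-\eta)I^*$, and fix an input $x$. For every probability vector $p$, (16) gives

$$\max_{q\in Q}\sum_yp_y\log(kq_y)\ge(1-\eta)\mathrm{KL}(p\|\bar p)-\eta I^*\ge(1-\eta)\sum_yp_y\log f_y(x)-\eta I^*.$$

By the minimax theorem for matrix games, there is a distribution $\nu(\cdot|x)$ on $Q$ such that

$$\sum_{q\in Q}\nu(q|x)\log(kq_y)\ge(1-\eta)\log f_y(x)-\eta I^*\qquad\text{for every }y. \tag{17}$$

Choosing the solution of least norm makes $\nu$ Borel in $x$. Use $\nu$ as the encoder, with alphabet $Q$. By (5) and (17), every attack satisfies

$$I(Y;T')\ge(1-\eta)\Gamma(f)-\eta I^*\ge(1-3\eta)I^*.$$

Take $\eta=(C\Lambda/m)^{2/D}$, so that $|Q|\le m$. If this value is at least 1, use the constant encoder instead. This proves (4).

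**Step 3: two classes.** Let $k=2$, and number the elements of $Q$ in order of increasing $q_1$. The payoff vectors $(\log2q_1,\log2q_2)$ lie on a concave decreasing curve. Every mixture of them is therefore dominated, in both coordinates, by the mixture of two consecutive ones that has the same first coordinate. So (17) still holds for an encoder of the form

$$T_U(x)=\lfloor\ell(x)+U\rfloor,$$

where $\ell$ is Borel with values in $[1,|Q|]$ and $U$ is uniform on $[0,1)$.

For each value of $U$, the payoff for class 1 is nondecreasing in $\ell(x)$, and the payoff for class 2 is nonincreasing. Within any attack ball, one sequence of inputs therefore approaches the worst payoff for all values of $U$ at once. By bounded convergence, the infimum over the ball commutes with the expectation over $U$.

Let $f^U$ be the score $2q$, where $q$ is the element of $Q$ numbered $T_U(x)$. We have shown that $\mathbb E_U\Gamma(f^U)\ge(1-3\eta)I^*$. Some fixed value of $U$ does at least as well as this average, and it gives the required deterministic encoder. ∎
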